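# Lower estimates for American options: a square-root inequality and optimal rates of convergence at almost every strike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias of lower estimates for Bermudan and American options on a multidimensional diffusion. For almost every strike, the mean square root of the distance between an arbitrary exercise time and the optimal one is bounded by the square root of its loss, up to an arbitrarily small loss in the exponent. The bound is uniform in the number of exercise dates. It requires neither a margin condition nor regularity of the exercise boundary, and it covers puts, calls, basket, spread and max options. It follows that the bias of a regression-based lower estimate is essentially quadratic in the accumulated one-step errors, however many dates there are. For an American option and an unknown drift of smoothness $\beta>1$, we show that the strike-averaged bias attainable from $M$ paths is $M^{-(2\beta+2)/(2\beta+2+d)+o(1)}$, and that this exponent is minimax optimal.

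## 1 Introduction

The price of an option with early exercise is the value of an optimal stopping problem. Let the state variables follow the $\mathbb R^d$-valued diffusion
$$dX_t=b(t,X_t)\,dt+a(t,X_t)\,dW_t,\qquad X_0=x_0,$$
in the filtration of the Brownian motion $W$, and let $r>0$ be the interest rate. An option with strike $K$ pays $(\varphi(X_t)-K)^+$ at a time $t\in\mathbb T$ chosen by its holder. For a Bermudan option $\mathbb T=\{t_l=l\Delta:0\le l\le L\}$ with $\Delta=T/L$. For an American option $\mathbb T=[0,T]$, and we write $L=\infty$, $\Delta=0$. All exercise times take values in $\mathbb T$. Put
$$f_K(t,x)=\varphi(x)-K\quad(t<T),\qquad f_K(T,x)=(\varphi(x)-K)^+,\qquad Z^K_t=e^{-rt}f_K(t,X_t).$$
Since nothing is gained by exercising early out of the money, the price is
$$V_K(t,x)=\sup_{\sigma\ge t}\mathrm E_{t,x}\big[e^{-r(\sigma-t)}f_K(\sigma,X_\sigma)\big].$$
The first entry time $\tau_K$ of $(t,X_t)$, $t\in\mathbb T$, into $\mathcal E_K=\{V_K=f_K\}$ is optimal. Averaging the payoff of another rule $\sigma$ over fresh paths gives a lower estimate of the price, with bias
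$$R_K(\sigma)=V_K(0,x_0)-\mathrm EZ^K_\sigma .$$

Belomestny (2009) explained why this bias can be small when $\sigma$ is built from rough estimates of the continuation values $C_l$. He assumed
$$\mathrm P\big(0<|C_l(X_{t_l})-f_K(t_l,X_{t_l})|\le\delta\big)\le B_{0,l}\,\delta^\alpha ,\tag{1.1}$$
an analogue of the margin condition in classification (Audibert and Tsybakov, 2007). He showed that errors of size $\gamma$ then cause a bias $O(\gamma^{1+\alpha}\sum_lB_{0,l})$. In the regular case $\alpha=1$ the error is squared.

Two difficulties remain. Condition (1.1) concerns the unknown solution. It also degenerates as $L$ grows. On the exercise region the payoff exceeds the continuation value by only $O(\Delta)$, so that $\sum_lB_{0,l}$ is typically at least of order $L^{1+\alpha}$, and for American options the condition has no meaning. Our aim is to prove that the error is nevertheless squared, under conditions on the coefficients and the payoff alone.

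Fast rates under margin or growth conditions were later obtained by Belomestny (2011) and Bayer et al. (2021) for optimization over stopping rules. Christensen, Dexheimer and Strauch (2023) obtained them for scalar diffusions with unknown drift, and Wang, Blanchet and Glynn (2026) for control in discrete time. In these papers the condition is a hypothesis. Ibáñez and Paraskevopoulos (2010) showed that the cost of displacing an exercise threshold is quadratic in the displacement. Serfaty and Serra (2018) proved quantitative stability of regular free boundaries in the elliptic obstacle problem. Here the boundary may be singular and $\sigma$ is any stopping time.

Several of our tools are borrowed. The monotone family of exercise rules indexed by the strike appears in Bank and Föllmer (2003), and monotone families are the usual route to generic statements on free boundaries (Figalli, Ros-Oton and Serra, 2020). Comparing nearby starting points along one optimal stopping time is the method of De Angelis and Stabile (2019). The main new step is a bound for the probability of a short delay in terms of the expected total delay, valid on every time scale (Lemma 4.5).

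Section 2.1 contains the assumptions and Section 2.2 the main inequality. In Section 2.3 we apply it to general estimates of continuation values. Sections 2.4 and 2.5 introduce a local polynomial method for American options and establish its minimax optimality. The proofs are in Section 4, and standard results are collected in the Appendix.

## 2 Main results

### 2.1 Transversality assumption

We consider payoffs $\varphi=\max(\varphi_1,\dots,\varphi_n)$ and strikes in a compact interval $I$. Let $\mathcal L$ be the generator of $X$ and define
$$\psi_i=\varphi_i-r^{-1}\mathcal L\varphi_i .$$
Thus $r(\psi_i-K)$ is the cost per unit time of postponing the payment $\varphi_i-K$. For $z=(t,x)$ and $z'=(t',x')$ put $\|z-z'\|=|x-x'|+|t-t'|^{1/2}$. Gradients refer to $x$. We assume the following for some $H\ge2$ and $\kappa\in(0,1]$.

**(AX)** The coefficients $a,b$ are bounded by $H$ and are $H$-Lipschitz with respect to $\|\cdot\|$.

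**(AF)** Each $\varphi_i$ is $C^2$. The functions $\varphi_i,\nabla\varphi_i,\nabla^2\varphi_i,\psi_i,\nabla\psi_i$ are bounded by $He^{H|x|}$, and
$$|\psi_i(z')-\psi_i(z)-\nabla\psi_i(z)\cdot(x'-x)|\le He^{H(|x|+|x'|)}\|z-z'\|^{1+\kappa}.$$

**(AT)** If $\operatorname{dist}(k,I)\le1/H$ and $g$ is one of $\varphi_i-k$, $\psi_i-k$, $\varphi_i-\varphi_j$ ($i\ne j$), then
$$|g|+|a^\top\nabla g|\ge H^{-1}e^{-H|x|}.$$

Assumption (AT) says that the noise crosses the zero sets of a few explicit functions. It does not involve $V_K$.

**Example 1.** Let $X$ be the vector of log-prices in a Black–Scholes model, or in a local volatility model satisfying (AX), with $aa^\top$ uniformly elliptic and constant dividend yields $q_l$. Let $\varphi_i=\sum_lc_{il}e^{x_l}$ be distinct portfolios. Then $\psi_i=r^{-1}\sum_lc_{il}q_le^{x_l}$. Each $g$ in (AT) has the form $\sum_lc_le^{x_l}-c_0$. If some $c_l$ with $l\ge1$ is nonzero, then $|\nabla g|\ge|c_l|e^{-|x|}$. Otherwise $|g|=|k|$. So all assumptions hold whenever $0\notin I$. This covers calls, baskets, spreads and the max call used as the numerical example in Belomestny (2009). Puts are obtained by changing the signs of $\varphi$ and $K$.

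**Example 2.** Let $X_t=t$, $\varphi(x)=x$ and $L=\infty$, with $0<K+1/r<T$. Then (AT) fails, $\tau_K=K+1/r$, and a delay of length $\ell$ costs only $O(\ell^2)$. Inequality (2.1) below fails at all these strikes for every $p>1/4$.

### 2.2 A square-root inequality

Constants may depend on $d,n,T,r,H,\kappa,x_0,I$ and on the exponents in a statement. They never depend on $L$.

**Theorem 2.1.** *Let (AX), (AF) and (AT) hold, let $1\le L\le\infty$ and $0<p<1/2$. There is a function $B:I\to[1,\infty]$ with $\int_IB(K)\,dK\le C$ such that, whenever $B(K)<\infty$, every stopping time $\sigma$ satisfies*
$$\mathrm E|\sigma-\tau_K|^{1/2}\le B(K)^{1-p}R_K(\sigma)^p.\tag{2.1}$$

By the weighted arithmetic–geometric mean inequality, (2.1) gives for $\gamma,z\ge0$
$$R_K(\sigma)\le\gamma\,\mathrm E|\sigma-\tau_K|^{1/2}+z\quad\Longrightarrow\quad R_K(\sigma)\le B(K)\gamma^{1/(1-p)}+2z.\tag{2.2}$$
In particular, suppose that $\sigma$ is optimal for a perturbed reward $Z^K+D$, where the paths of $D$ are $1/2$-Hölder with constant $\gamma$. Then the loss of $\sigma$ is $O(\gamma^{2-\varepsilon})$ for every $\varepsilon>0$.

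**Discussion.** Both square roots are sharp. Let $L=\infty$ and $\mathrm P(\tau_K<T)>0$. By Dynkin's formula, the rule $\sigma=(\tau_K+\ell)\wedge T$ has loss $O(\ell)$. Hence $p$ cannot exceed $1/2$, and with a smaller power of $|\sigma-\tau_K|$ it could not approach $1/2$. Exceptional strikes do occur, for instance when exercise and continuation at time zero are tied for a Bermudan option.

Monotonicity in the strike alone (Lemma 4.1) gives $\mathrm E|\sigma-\tau_K|=O(R_K(\sigma)^{1/2})$ for almost every $K$. This corresponds to $p=1/4$ and to a loss $\gamma^{4/3}$. By Example 2, any improvement must use the noise.

### 2.3 Non-asymptotic bounds for the bias

Let $L<\infty$ and let $\widehat C_0,\dots,\widehat C_{L-1}$ be any estimates of the continuation values, computed from data independent of $X$. Put $\widehat V_L=f_K(T,\cdot)$ and $\widehat V_l=\max(f_K(t_l,\cdot),\widehat C_l)$. Let $\widehat\tau$ be the first $t_l$ with $\widehat V_l(X_{t_l})=f_K(t_l,X_{t_l})$. The error of the $l$th regression is
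$$\zeta_l(x)=\widehat C_l(x)-e^{-r\Delta}\mathrm E_{t_l,x}\widehat V_{l+1}(X_{t_{l+1}}),$$
where the data are held fixed. The norms $\|\cdot\|_q$ below refer to the joint law of the data and $X$.

**Proposition 2.2.** *Let (AX), (AF) and (AT) hold. Suppose that for some $\gamma\in(0,1)$, all $q\ge2$ and all $i<j$,*
$$\Big\|\sum_{i\le l<j}e^{-rt_l}\zeta_l(X_{t_l})\Big\|_q\le c_q\,\gamma\,(t_j-t_i)^{1/2}.\tag{2.3}$$
*Then for every $\varepsilon>0$*
$$\mathrm ER_K(\widehat\tau)\le C\,B(K)\,\gamma^{2-\varepsilon},$$
*where $B$ is the function of Theorem 2.1 for a suitable $p=p(\varepsilon)$, and $C$ also depends on $(c_q)$.*

**Discussion.** Suppose that each date uses its own sample. Split $\zeta_l$ into its conditional mean given the samples of later dates and a centred part. Suppose that, evaluated at $X_{t_l}$, the two parts have $L^q$ norms at most $c_q\mathfrak b$ and $c_q\mathfrak s$. Given $X$, the centred parts are reversed martingale differences. Burkholder's inequality gives (2.3), and therefore
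$$\mathrm ER_K(\widehat\tau)\le C\,B(K)\big(L\mathfrak b+\sqrt L\,\mathfrak s\big)^{2-\varepsilon}$$
when the bracket is less than one. Stochastic errors accumulate like a random walk, which is why the Hölder exponent $1/2$ is the relevant one.

### 2.4 Local polynomial estimation

We now take $L=\infty$ and $a=\mathrm{Id}$. Any known constant invertible $a$ reduces to this case by a linear change of variables. The drift is unknown, and we observe $M$ independent paths $X^{(1)},\dots,X^{(M)}$ on $[0,T]$. Their starting points are drawn from the density proportional to $e^{-|x|}$.

Fix $\beta>1$ and $\kappa=\min(\beta-1,1)$. In the degree of a polynomial in $(t,x)$, the variable $t$ counts twice. Let $\Sigma(\beta,H)$ be the class of drifts such that for each $z$ there is a polynomial $\pi_z$ of degree less than $\beta$, with coefficients bounded by $H$, satisfying
$$|b(z')-\pi_z(z'-z)|\le H\|z'-z\|^\beta\quad\text{for all }z'.$$
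Let $\mathcal B$ be the set of $b\in\Sigma(\beta,H)$ for which (AX), (AF) and (AT) hold.

Choose $h\asymp M^{-1/(2\beta+2+d)}$ with $T/h^2$ an integer. Partition $[0,T]\times\mathbb R^d$ into cells of duration $h^2$ and side $h$. A cell $Q$ is *active* if it meets $\{|x|\le(\log M)^{2/3}\}$. On an active cell let $\widehat b$ be the polynomial $\pi$ of degree less than $\beta$ that minimizes
$$\sum_{m=1}^M\int_0^T\mathbf 1_Q(t,X_t^{(m)})\Big(|\pi(t,X^{(m)}_t)|^2dt-2\pi(t,X_t^{(m)})\cdot dX_t^{(m)}\Big).$$
Put $\widehat b=0$ on $Q$ if $Q$ is not active, if the minimizer is not unique, or if its supremum norm on $Q$ exceeds $H+1$. Let $\widehat\tau_K$ be the first optimal exercise time in the model with drift $\widehat b$, regarded as a functional of the path and applied to $X$.

### 2.5 Rates of convergence

**Theorem 2.3.** *For every $\varepsilon>0$ and $b\in\mathcal B$ there is a function $B$, independent of $M$, with $\int_IB\,dK\le C$ and*
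$$\mathrm ER_K(\widehat\tau_K)\le B(K)\,M^{-\frac{2\beta+2}{2\beta+2+d}+\varepsilon},\qquad K\in I,\ M\ge2.$$
*The constant $C$ is uniform over $\mathcal B$.*

The next result shows that the exponent is optimal.

**Theorem 2.4.** *Let $\varphi(x)=x_1$, $x_0=0$, and let $I\subset(0,\infty)$ have positive length. There is $c>0$ such that for all large $M$*
$$\inf_{(\sigma_K)}\ \sup_{b\in\mathcal B}\ \int_I\mathrm ER_K(\sigma_K)\,dK\ge c\,M^{-\frac{2\beta+2}{2\beta+2+d}}.$$
*The infimum is over all stopping rules depending measurably on $K$ and on the $M$ paths.*

**Discussion.** The squared error of the drift estimate is of order $M^{-2\beta/(2\beta+2+d)}$. The bias is smaller by a further factor $h^2$, because the errors oscillate along a path. It is $o(M^{-1/2})$ as soon as $2\beta+2>d$. The exponent equals the one in Belomestny (2009) for a fixed number of dates, a regular design, $\alpha=1$ and continuation values of smoothness $\beta+1$.

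## 3 Conclusion

At almost every strike, lower estimates square the error of the underlying approximation, and they continue to do so in the American limit. Theorem 2.1 replaces the boundary assumption by an inequality that follows from explicit conditions on the model. We have not determined whether the loss of $\varepsilon$ in the exponents can be reduced to logarithms. Theorems 2.3 and 2.4 concern the number of paths when the volatility is known, and do not address the cost of solving the fitted stopping problem.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

For $t\le t'$ put $G_k(t,t')=Z^k_{t'}-Z^k_t$. This is a convex function of $k$, and its slopes satisfy
$$c_*(t'-t)\le\partial_kG_k(t,t')\le r(t'-t)+\mathbf 1_{\{t'=T\}},\qquad c_*=re^{-rT}.\tag{4.1}$$
Hence $\mathcal E_k$ decreases and $\tau_k$ increases with $k$.

**Lemma 4.1.** *For all $K$, $\delta>0$ and $\sigma$, both $\mathrm E(\sigma-\tau_{K+\delta})^+$ and $\mathrm E(\tau_{K-\delta}-\sigma)^+$ are at most $R_K(\sigma)/(c_*\delta)$.*

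*Proof.* We use $Z_\sigma+Z_\tau=Z_{\sigma\wedge\tau}+Z_{\sigma\vee\tau}$. For $\tau=\tau_{K+\delta}$, optimality gives $\mathrm EG_{K+\delta}(\tau,\sigma\vee\tau)\le0$. By (4.1),
$$R_K(\sigma)\ge\mathrm E[Z^K_{\sigma\wedge\tau}-Z^K_\sigma]=-\mathrm EG_K(\tau,\sigma\vee\tau)\ge c_*\delta\,\mathrm E(\sigma-\tau)^+.$$
For $\tau=\tau_{K-\delta}$ we have $\mathrm EG_{K-\delta}(\sigma\wedge\tau,\tau)\ge0$, and so
$$R_K(\sigma)\ge\mathrm E[Z^K_{\sigma\vee\tau}-Z^K_\sigma]=\mathrm EG_K(\sigma\wedge\tau,\tau)\ge c_*\delta\,\mathrm E(\tau-\sigma)^+.\qquad\square$$

**Conventions.** Fix a small $\varepsilon>0$, let $0<\eta\le\eta_0(\varepsilon)$, and put $N=\eta^{-\varepsilon}$. We write $A\lesssim A'$ if $A\le N^CA'$ with $C$ independent of $\varepsilon,\eta,L$. This notation absorbs constants and powers of $\log(1/\eta)$. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(\eta^q)$ for every $q$. A random variable with bounded moments of all orders is at most $N$ outside an event of negligible probability.

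A point is *tame* if $|x|\le C\log N$ for a fixed $C$, on which later constants may depend. At tame points $e^{H|x|}\lesssim1$. A path from a tame point moves by at most $\log N$ outside a negligible event. By the Cauchy–Schwarz inequality, negligible events contribute negligible amounts to all expectations below.

Let $g$ be a function in (AT), let $(t,x)$ be tame, and put $\nu=a^\top\nabla g(t,x)$. By (AF) and (A2), uniformly over $t\le v\le t+\delta^2\le T$,
$$|g(v,X_v)-g(t,x)|\lesssim\delta,\qquad|g(v,X_v)-g(t,x)-\nu\cdot(W_v-W_t)|\lesssim\delta^{1+\kappa}.\tag{4.2}$$
These bounds hold both in mean and outside a negligible event.

**Starting in the exercise region.** In Lemmas 4.2–4.5, $\operatorname{dist}(k,I)\le1/H$ and the process starts at a tame point $(t,x)\in\mathcal E_k$ with $s:=\sqrt{T-t}\ge\eta$. Choose $i$ with $\varphi_i(x)=\varphi(x)$ and put
$$\Gamma=\psi_i(t,x)-k,\qquad u=V_k-(\varphi_i-k),\qquad\omega=(\varphi-k)^+-(\varphi_i-k).$$
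Then $\omega=\max_{g\in\mathcal G}g^+$, where $\mathcal G=\{k-\varphi_i\}\cup\{\varphi_j-\varphi_i:j\ne i\}$. We have $u\ge\omega\ge0$, with $u=\omega$ on $\mathcal E_k$, and $u(t,x)=0$. By (A1) and Dynkin's formula, for stopping times $\rho\le\sigma$,
$$e^{-r\rho}u(\rho,X_\rho)\ge\mathrm E\Big[e^{-r\sigma}u(\sigma,X_\sigma)-\int_\rho^\sigma re^{-rv}(\psi_i(v,X_v)-k)\,dv\,\Big|\,\mathcal F_\rho\Big].\tag{4.3}$$
Equality holds if $\sigma$ is the first visit to $\mathcal E_k$ from $\rho$ on.

**Lemma 4.2.** *There is $C_1$ such that $s^2\ge N^{C_1}\Delta$ implies $\Gamma\gtrsim s$.*

*Proof.* Choose $\delta^2\in\mathbb T$ between $N^{-C_1}s^2$ and $2N^{-C_1}s^2$, and let $\nu=a^\top\nabla\psi_i(t,x)$. Let $\sigma=t+2\delta^2$ if $\nu\cdot(W_{t+\delta^2}-W_t)<0$, and $\sigma=t+\delta^2$ otherwise. By (4.3), $\mathrm E\int_t^\sigma e^{-rv}(\psi_i-k)\,dv\ge0$. Insert (4.2) and divide by $\mathrm E\int_t^\sigma e^{-rv}dv\asymp\delta^2$. This gives
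$$\Gamma\ge c|\nu|\delta-N^C\delta^{1+\kappa}.$$
By (AT), $\max(|\nu|,|\Gamma|)\ge N^{-C}$. Here $C$ does not depend on $C_1$, which we now take large. If $|\nu|\ge N^{-C}$, then $\Gamma\gtrsim\delta\gtrsim s$. If $|\Gamma|\ge N^{-C}$, the display excludes the negative sign, and $\Gamma\gtrsim1$. $\square$

From now on we assume $s^2\ge N^{C_3}\Delta$, where $C_3\ge C_1$ is fixed below. By (4.2), outside a negligible event $|\psi_i(v,X_v)-k|\lesssim\Gamma$ for all $v\in[t,T]$. The next two lemmas deal with the kinks of the payoff.

**Lemma 4.3.** *Let $C_2$ be sufficiently large. If $g\in\mathcal G$, $(v,y)$ is tame, $0<\delta\le N^{-C_2}$ and $v+\delta^2\le T$, then*
$$\mathrm P_{v,y}\Big(\max_{[v,v+\delta^2]}g(X)\ge0\Big)\lesssim\delta^{-1}\mathrm E_{v,y}\,g^+(X_{v+\delta^2})+\mathrm{neg}.$$
*The implied exponent does not depend on $C_2$.*

*Proof.* Put $\nu=a^\top\nabla g(v,y)$. If $|g(y)|\ge N^{-C}$, then $g(X)$ stays within $|g(y)|/2$ of $g(y)$ outside a negligible event, and the claim follows for either sign.

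Otherwise $|\nu|\ge N^{-C}$ by (AT), and the remainder in (4.2) is at most $|\nu|\delta/N$. Let $\xi=-g(y)/(|\nu|\delta)$ and let $\bar\Phi$ be the standard normal tail. By the reflection principle the probability is at most $2\bar\Phi(\xi-1/N)+\mathrm{neg}$, which is negligible if $\xi>N$. On the other hand,
$$\mathrm Eg^+(X_{v+\delta^2})\ge\frac{|\nu|\delta}{N}\big(\bar\Phi(\xi+2/N)-\mathrm{neg}\big).$$
For $\xi\le N$ the ratio $\bar\Phi(\xi-1/N)/\bar\Phi(\xi+2/N)$ is bounded by an absolute constant. $\square$

**Lemma 4.4.** *For $g\in\mathcal G$ let $\theta_g$ be the first time in $\mathbb T\cap[t,T]$ at which $g(X)\ge0$, with $\inf\emptyset=\infty$. For every stopping time $\sigma\ge t$,*
$$\mathrm P(\theta_g\le\sigma)\lesssim\frac\Gamma s\,\mathrm E(\sigma-t)+\mathrm{neg}.$$

*Proof.* If $s\le N^{-C_2}$, put $T_1=T$. Otherwise choose $T_1\in\mathbb T$ with $T_1-t\in[N^{-2C_2}/2,N^{-2C_2}]$. Write $\delta^2=T_1-t$ and choose $t'\in\mathbb T$ in the middle third of $[t,T_1]$. These choices are possible if $C_3>2C_2$.

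Let $\rho=\theta_g\wedge t'\wedge\sigma$, $A=\{\theta_g\wedge t'\le\sigma\}\in\mathcal F_\rho$ and $P_*=\mathrm P(\theta_g\le\sigma\wedge T_1)$. On the event defining $P_*$, the event $A$ occurs and $g(X)\ge0$ somewhere in $[\rho,T_1]$. Apply Lemma 4.3 at time $\rho$, and then (4.3) between $\rho$ and $T_1$:
$$P_*\lesssim\delta^{-1}\mathrm E[g^+(X_{T_1});A]+\mathrm{neg}\lesssim\delta^{-1}\mathrm Eu(\rho,X_\rho)+\Gamma\delta\,\mathrm P(A)+\mathrm{neg}.$$
By (4.3) between $t$ and $\rho$, $\mathrm Eu(\rho,X_\rho)\lesssim\Gamma\,\mathrm E(\sigma-t)+\mathrm{neg}$. Also $\mathrm P(A)\le P_*+3\delta^{-2}\mathrm E(\sigma-t)$. Therefore
$$P_*\le N^C\big(\Gamma\delta^{-1}\mathrm E(\sigma-t)+\Gamma\delta P_*\big)+\mathrm{neg},$$
with $C$ independent of $C_2$. Since $\Gamma\lesssim1$, we can fix $C_2$ so that $N^C\Gamma\delta\le1/2$, and then fix $C_3$. As $\delta\gtrsim s$, the asserted bound holds for $P_*$.

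Finally, $\mathrm P(\sigma>T_1)=0$ if $T_1=T$. Otherwise $\mathrm P(\sigma>T_1)\lesssim\mathrm E(\sigma-t)$, which suffices because $\Gamma/s\gtrsim1$. $\square$

We say that $\sigma$ *ends in* $\mathcal E_k$ if $(\sigma,X_\sigma)\in\mathcal E_k$ almost surely. Note that $\mathcal E_k$ contains all points with $t=T$. The loss of $\sigma$ from $(t,x)$ is
$$\lambda=f_k(t,x)-\mathrm E\big[e^{-r(\sigma-t)}f_k(\sigma,X_\sigma)\big]\ge0 .$$

**Lemma 4.5.** *There is $C_4$ such that if $\sigma\ge t$ ends in $\mathcal E_k$, $h^2\in\mathbb T$ and $\eta\le h\le N^{-C_4}s$, then*
$$h\,\mathrm P(\sigma-t\ge h^2)\lesssim\frac{\lambda}{\Gamma h}+\frac{\mathrm E(\sigma-t)}s+\mathrm{neg}.$$

*Proof.* Put $t'=t+h^2$ and $\rho=\sigma\wedge t'$. For large $C_4$, (4.2) and Lemma 4.2 show that $\psi_i-k\ge\Gamma/2$ along the path on $[t,t']$, outside a negligible event. The supermartingale property gives $\lambda\ge f_k(t,x)-\mathrm E[e^{-r(\rho-t)}V_k(\rho,X_\rho)]$. Writing $V_k=\varphi_i-k+u$ and using Dynkin's formula, we get
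$$c\,\Gamma h^2\,\mathrm P(\sigma\ge t')\le\lambda+\mathrm Eu(\rho,X_\rho)+\mathrm{neg}.\tag{4.4}$$

We estimate $u(t',y)$ for tame $y$ with $|y-x|\lesssim h$. Let $X'$ start at $(t',y)$ and let $\tau'$ be its first visit to $\mathcal E_k$. Let $X''$ start at $(t,x)$ and be driven by the same Brownian increments, shifted back by $h^2$. Then $\tau'-h^2$ is an admissible stopping time for $X''$. By (A2), $\sup_v|X'_{v+h^2}-X''_v|\lesssim h$ outside a negligible event.

Apply (4.3) to $(X',\tau')$, where it is an equality and the terminal value of $u$ is $\omega$. Apply it also to $(X'',\tau'-h^2)$, where the left side is zero and the terminal value is at least $\omega$. Discounted to the respective starting times, the two expressions have the same discount factors. Subtracting,
$$\begin{aligned}u(t',y)&\lesssim h\,\mathrm E(\tau'-t')+\mathrm E\big(\omega(X'_{\tau'})-\omega(X''_{\tau'-h^2})\big)^++\mathrm{neg}\\&\lesssim h\,\mathrm E(\tau'-t')+h\,\mathrm P\big(\omega(X'_{\tau'})>0\big)+\mathrm{neg}.\end{aligned}$$

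Use this with $y=X_{t'}$ on $\{\sigma\ge t'\}$. There $\tau'\le\sigma$, because $\sigma$ ends in $\mathcal E_k$. On $\{\sigma<t'\}$ we have $u(\rho,X_\rho)=\omega(X_\sigma)$. Since $\omega(x)=0$, this is $\lesssim h\mathbf 1_{\{\omega(X_\sigma)>0\}}$ outside a negligible event. In both cases a positive value of $\omega$ implies $\theta_g\le\sigma$ for some $g\in\mathcal G$. By Lemma 4.4,
$$\mathrm Eu(\rho,X_\rho)\lesssim h\,\mathrm E(\sigma-t)+h\sum_g\mathrm P(\theta_g\le\sigma)+\mathrm{neg}\lesssim\frac{h\Gamma}s\,\mathrm E(\sigma-t)+\mathrm{neg}.$$
Insert this in (4.4) and divide by $\Gamma h$. $\square$

**Summation over scales.** Define
$$\Theta_k(t,x)=\sqrt{T-t}+\min_j|\psi_j(t,x)-k|.$$

**Lemma 4.6.** *Let $(t,x)$ be tame, $t\in\mathbb T$ and $s=\sqrt{T-t}>0$. The inequality*
$$\mathrm E_{t,x}\sqrt{\sigma-t}\lesssim\frac{\mathrm E_{t,x}(\sigma-t)}s+\sqrt{\frac{\lambda}{\Theta_k(t,x)}}+\eta\tag{4.5}$$
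*holds in each of the following cases.*

*(i) $\operatorname{dist}(k,I)\le1/H$, $(t,x)\in\mathcal E_k$, $\sigma\ge t$ ends in $\mathcal E_k$, and $\lambda$ is its loss.*

*(ii) $k\in I$, $\sigma$ is the first visit to $\mathcal E_k$ from $t$ on, and $\lambda=(V_k-f_k)(t,x)$.*

*Proof.* Both claims are trivial for $s<\eta$, so let $s\ge\eta$.

(i) If $s^2<N^{C_3}\Delta$, use $\sqrt{\sigma-t}\le(\sigma-t)/\sqrt\Delta$. Otherwise the preceding lemmas apply, and $\Theta_k\le s+\Gamma\lesssim\Gamma$. Let $h_0^2$ be the least element of $\mathbb T$ that is at least $\eta^2$, and put $h_j^2=2^jh_0^2$. Then
$$\mathrm E\sqrt{\sigma-t}\le\eta+\sqrt2\sum_{j:\,h_j\le s}h_j\,\mathrm P(\sigma-t\ge h_j^2),$$
with $O(\log(1/\eta))$ terms. Terms with $h_j>N^{-C_4}s$ are $\lesssim\mathrm E(\sigma-t)/s$ by Markov's inequality. For the others, combine Lemma 4.5 with the trivial bound $h_j$, and use $\min(h,\lambda/(\Gamma h))\le\sqrt{\lambda/\Gamma}$.

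(ii) We approach $k$ through smaller strikes. Write $\Theta=\Theta_k(t,x)$ and $\vartheta=\min(1/H,\Theta/4)$, so that $\vartheta\gtrsim\Theta$. Let $J=\lceil2\log_2(1/\eta)\rceil$, let $k_j=k-2^{-j}\vartheta$ for $0\le j\le J$, and put $k_{J+1}=k$. Let $\rho_j$ be the first visit to $\mathcal E_{k_j}$, and put $\rho_{-1}=t$. These times increase to $\rho_{J+1}=\sigma$.

The functions $\gamma_j(k')=e^{rt}\mathrm EG_{k'}(\rho_j,\rho_{j+1})$ are convex and nondecreasing. Optimality of $\rho_{j+1}$ gives $\gamma_j(k_{j+1})\ge0$. Since $\sum_{j=-1}^J\gamma_j(k)=\lambda$, each $\gamma_j(k)$ lies in $[0,\lambda]$. By (4.1),
$$\mathrm E(\rho_0-t)\le\frac{\lambda}{c_*\vartheta},\qquad-\gamma_J(k_J)\le C\eta^2\vartheta .$$
For $0\le j<J$, the strike $k_{j+1}$ is the midpoint of $k_j$ and $k$. Convexity therefore gives $-\gamma_j(k_j)\le\gamma_j(k)\le\lambda$. Now
$$\sqrt{\sigma-t}\le\frac{\sqrt2(\sigma-t)}s+\sqrt{\rho_0-t}+\sum_{j=0}^J\mathbf 1_{\{\rho_j\le t+s^2/2\}}\sqrt{\rho_{j+1}-\rho_j}.$$
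Apply (i) to the $j$th summand, conditionally on $\mathcal F_{\rho_j}$ and with strike $k_j$. This is allowed because $\mathcal E_{k_{j+1}}\subset\mathcal E_{k_j}$. The conditional loss has mean at most $-e^{rT}\gamma_j(k_j)$. On the indicated event $T-\rho_j\ge s^2/2$. So, outside a negligible event, (4.2) gives
$$\Theta\le N^C\Theta_{k_j}(\rho_j,X_{\rho_j})+\vartheta ,$$
whence $\Theta_{k_j}(\rho_j,X_{\rho_j})\gtrsim\Theta$. Jensen's inequality and summation over $j$ prove (4.5). $\square$

**Averaging over the strike.** Let $K\in I$, $\tau=\tau_K$ and $R=R_K(\sigma)$. Put $\sigma^-=\sigma\wedge\tau$, and let $\sigma^+$ be the first visit to $\mathcal E_K$ from $\sigma\vee\tau$ on. We have $R=R_K(\sigma\wedge\tau)+R_K(\sigma\vee\tau)$, and so $R_K(\sigma^\pm)\le R$ by (A1). Moreover,
$$|\sigma-\tau|^{1/2}\le(\tau-\sigma^-)^{1/2}+(\sigma^+-\tau)^{1/2}.$$

Let $(\rho,\rho')$ be $(\sigma^-,\tau)$ or $(\tau,\sigma^+)$, and write $s_\rho=\sqrt{T-\rho}$. Apply Lemma 4.6 conditionally on $\mathcal F_\rho$, using (ii) for the first pair and (i) for the second. In both cases $\mathrm E\lambda\le e^{rT}R$. Hence
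$$\mathrm E\sqrt{\rho'-\rho}\lesssim\mathrm E\Big[\frac{\rho'-\rho}{s_\rho};\,s_\rho\ge\eta\Big]+\Big(R\;\mathrm E\Big[\frac1{\Theta_K(\rho,X_\rho)};\,s_\rho\ge\eta\Big]\Big)^{1/2}+\eta.\tag{4.6}$$

By (4.2) on $[\rho,T]$, the last expectation is $\lesssim B_0(K)$, where
$$B_0(K)=1+\sum_j\mathrm E\frac1{\eta+|\psi_j(T,X_T)-K|},\qquad\int_IB_0\,dK\le C\log(1/\eta).$$
The last two terms of (4.6) are therefore $\lesssim R/\eta+\eta B_0(K)$.

For the first term take $s=2^j\eta\le2\sqrt T$ with $j\ge1$, and put $\delta=\eta/s$. On $\{s/2\le s_\rho\le s\}$,
$$\rho'-\rho\le(\tau_{K-\delta}-\sigma^-)^++(\sigma^+-\tau_{K+\delta})^++\int_{T-s^2}^T\mathbf 1_{\{\tau_{K-\delta}\le v<\tau_{K+\delta}\}}\,dv .$$
Write the mean of the integral as $\eta sB_j(K)$. For a fixed path and fixed $v$, the indicator equals one on a set of strikes of length at most $2\delta$. Thus $\int B_j\,dK\le2$. By Lemma 4.1, this range of $s_\rho$ contributes at most $C(R/\eta+\eta B_j(K))$.

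Sum over $j$ and rename $\varepsilon$. We have shown that for every $\varepsilon>0$ and all small $\eta$,
$$\mathrm E|\sigma-\tau_K|^{1/2}\le\eta^{-\varepsilon}\big(R/\eta+\eta B^{(\eta)}(K)\big),\qquad\int_IB^{(\eta)}dK\le1,$$
where $B^{(\eta)}$ does not depend on $\sigma$. Let $\bar B=1+\sum_\eta\eta^\varepsilon B^{(\eta)}$, the sum being over small dyadic $\eta$. Then $\int_I\bar B\,dK\le C$ and
$$\mathrm E|\sigma-\tau_K|^{1/2}\le C\big(\eta^{-1-\varepsilon}R+\eta^{1-2\varepsilon}\bar B(K)\big).$$
For $\varepsilon<1/2$ this holds for all $\eta>0$, because the left side is at most $\sqrt T$. Optimizing over $\eta$ gives (2.1) with $p=(1-2\varepsilon)/(2-\varepsilon)$ and $B=C\bar B$. $\square$

### 4.2 Proof of Proposition 2.2

Put $D_{t_j}=\sum_{l<j}e^{-rt_l}\zeta_l(X_{t_l})$. With the data fixed,
$$\mathrm E\big[e^{-rt_{j+1}}\widehat V_{j+1}(X_{t_{j+1}})+D_{t_{j+1}}\mid\mathcal F_{t_j}\big]=e^{-rt_j}\widehat C_j(X_{t_j})+D_{t_j}.$$
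So $e^{-rt_j}\widehat V_j(X_{t_j})+D_{t_j}$ is the Snell envelope of $Z^K+D$, and $\widehat\tau$ is optimal for this reward. Consequently $R_K(\widehat\tau)\le\mathrm E[D_{\widehat\tau}-D_{\tau_K}\mid\text{data}]$.

Interpolate $D$ linearly and let $\Xi$ be its Hölder constant of order $1/2-\varepsilon$, with $\varepsilon<1/5$. By (2.3) and Kolmogorov's criterion, $\|\Xi\|_q\le C_q\gamma$ for every $q$. Distinguishing whether $|\widehat\tau-\tau_K|$ exceeds $\gamma^4$, we find
$$|D_{\widehat\tau}-D_{\tau_K}|\le\gamma^{1-5\varepsilon}|\widehat\tau-\tau_K|^{1/2}+\gamma^2+C\,\Xi\,\mathbf 1_{\{\Xi>\gamma^{1-\varepsilon}\}}.$$
The last term has mean $O(\gamma^2)$. Apply (2.2) given the data and take expectations. Since $\varepsilon$ and $1/2-p$ are arbitrarily small, the claim follows. $\square$

### 4.3 Proof of Theorem 2.3

We use the conventions of Section 4.1 with $\eta=1/M$, and put $\gamma=h^{\beta+1}$ and $w=\widehat b-b$. All bounds in Steps 1–3 hold outside a negligible event for the joint law of the data and $X$. Union bounds involve only polynomially many events. The path $X$ stays in active cells, and these are tame.

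**Step 1: the error on a cell.** Let $\mu(t,\cdot)$ be the density of $X_t^{(1)}$. By (A4), $\mu\le C$ everywhere and $\mu\gtrsim1$ on active cells. With $\mathcal P_t$ the heat semigroup,
$$\mu(t)=\mathcal P_t\mu(0)-\int_0^t\operatorname{div}\mathcal P_{t-v}(b\mu)(v)\,dv .$$
By (A5), the oscillation of $\mu$ on a cell is $\lesssim h$.

For a bounded deterministic function $F$ on an active cell $Q$, write $\mu(F)=\int_QF\mu$ and $\mu(Q)=\int_Q\mu$, and put
$$\widehat\mu(F)=\frac1M\sum_m\int(\mathbf 1_QF)(t,X^{(m)}_t)\,dt,\qquad\xi_Q(F)=\frac1{M\mu(Q)}\sum_m\int(\mathbf 1_QF)(t,X_t^{(m)})\,dW_t^{(m)}.$$
Each integral in the first sum is $O(h^2)$ and has variance $O(h^{d+4})$. Since $Mh^d\asymp\gamma^{-2}$, Bernstein's inequality gives $|\widehat\mu(F)-\mu(F)|\lesssim\gamma\mu(Q)$. Together with the exponential martingale inequality, this yields
$$\Big|\frac{\widehat\mu(F)}{\mu(Q)}-\langle F\rangle_Q\Big|\lesssim h,\qquad|\xi_Q(F)|\lesssim h^\beta,\tag{4.7}$$
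where $\langle\cdot\rangle_Q$ is the Lebesgue average.

Let $\pi_Q$ be the Taylor polynomial of $b$ at a corner of $Q$. Apply (4.7) to the rescaled monomials of degree less than $2\beta$ and to the components of $h^{-\beta}(b-\pi_Q)$. The normalized empirical Gram matrix is then close to a fixed positive definite matrix. The normal equations are $\widehat\mu(Fw)/\mu(Q)=\xi_Q(F)$ for monomials $F$ of degree less than $\beta$. They give $|w|\lesssim h^\beta$ on $Q$, so no truncation occurs.

Moreover, $w$ is a linear combination of the listed functions with coefficients $\lesssim h^\beta$. The equation for $F=1$ and (4.7) thus give $|\langle w\rangle_Q-\xi_Q(1)|\lesssim\gamma$. On active cells we obtain $w=w_1+w_2+w_3$, where
$$\langle w_1\rangle_Q=0,\qquad|w_1|\lesssim h^\beta,\qquad w_2=\xi_Q(1),\qquad|w_3|\lesssim\gamma .$$
Extend the three functions by zero.

**Step 2: the error along a path.** We claim that for multiples $t<t'$ of $h^2$,
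$$\Big|\int_t^{t'}w(v,X_v)\,dv\Big|\lesssim\gamma\sqrt{t'-t}.\tag{4.8}$$
This is clear for $w_3$.

For $w_2$, condition on $X$ and let $o_Q\le h^2$ be the time that $X$ spends in $Q$ during $[t,t']$. Then $\sum_Qo_Q\xi_Q(1)$ is a stochastic integral with quadratic variation $\lesssim h^{2\beta}\sum_Qo_Q^2\le\gamma^2(t'-t)$, which gives the bound.

For $w_1$ we use the Itô–Tanaka argument, familiar from regularization by noise (compare Davie, 2007). Condition on the data. A bounded change of drift preserves negligible events, so we may take $X$ to be a Brownian motion. With $F(v,x)=\int_v^{t'}\mathcal P_{v'-v}w_1(v',\cdot)(x)\,dv'$, martingale representation gives
$$\int_t^{t'}w_1(v,X_v)\,dv=F(t,X_t)+\int_t^{t'}\nabla F(v,X_v)\,dX_v .$$
On each complete layer of cells we may subtract from the heat kernel its cell averages. For a layer at time lag at least $jh^2$, $j\ge1$, Poincaré's inequality bounds the $L^1$ norm of the difference by $Ch^2j^{-1/2}$. For the gradient of the kernel the bound is $Chj^{-1}$. On the first two layers, the kernel and its gradient have norms $O(h^2)$ and $O(h)$. Summing gives $|F|\lesssim\gamma\sqrt{t'-t}$ and $|\nabla F|\lesssim\gamma$. This proves (4.8).

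**Step 3: multiplication by the delta.** Put
$$U_v=e^{-rv}\nabla V_K(v,X_v),\qquad D_t=\int_0^tU_v\cdot w(v,X_v)\,dv .$$
By (A3), $V_K$ solves the backward heat equation with an exponentially bounded source. Its terminal value has an exponentially bounded gradient. Duhamel's formula, (A5) and the modulus of continuity of $X$ give
$$|U_v|\lesssim1,\qquad|U_{v'}-U_v|\lesssim\frac{\sqrt{v'-v}+h}{\sqrt{T-v'}}\quad(v<v'<T).$$

Consider a grid interval of length $\ell=2^jh^2$ at distance at least $\ell$ from $T$. As in the construction of Young's integral, freeze $U$ at the left endpoint and bisect repeatedly down to length $h^2$. The frozen term is $\lesssim\gamma\sqrt\ell$ by (4.8). The corrections from pieces of length $\ell'$ sum to
$$\lesssim\frac{\ell}{\ell'}\cdot\sqrt{\frac{\ell'}{\ell}}\cdot\gamma\sqrt{\ell'}=\gamma\sqrt\ell ,$$
and there are $O(\log M)$ levels. The final remainder is $\lesssim\ell\cdot(h/\sqrt\ell)\cdot h^\beta=\gamma\sqrt\ell$.

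Every interval is a union of $O(\log M)$ such intervals, taken from the dyadic grid anchored at $T$, and of a bounded number of pieces of length $\ell\le h^2$. Each of these pieces contributes $\lesssim h^\beta\ell\le\gamma\sqrt\ell$. Hence
$$|D_{t'}-D_t|\lesssim\gamma|t'-t|^{1/2}\quad\text{for all }t,t'\in[0,T].\tag{4.9}$$

**Step 4: the loss.** Fix the data, and let $\widehat{\mathrm P}$ be the law on path space of the diffusion with drift $\widehat b$. By (A3),
$$\begin{aligned}\mathcal R(\sigma):={}&e^{-r\sigma}V_K(\sigma,X_\sigma)-Z_\sigma^K-\int_0^\sigma e^{-rv}(\partial_v+\mathcal L-r)V_K(v,X_v)\,dv\\={}&V_K(0,x_0)-Z^K_\sigma+\int_0^\sigma U_v\cdot(dX_v-b\,dv).\end{aligned}$$
This functional is nonnegative, vanishes at $\tau_K$, and satisfies $\mathrm E\mathcal R(\sigma)=R_K(\sigma)$. Optimality of $\widehat\tau_K$ under $\widehat{\mathrm P}$ gives
$$\widehat{\mathrm E}\,\mathcal R(\widehat\tau_K)=\widehat{\mathrm E}\,[\mathcal R(\widehat\tau_K)-\mathcal R(\tau_K)]\le\widehat{\mathrm E}\,|D_{\widehat\tau_K}-D_{\tau_K}|.$$
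Since $w$ is bounded, $d\widehat{\mathrm P}/d\mathrm P$ lies in $[N^{-1},N]$ outside an event that is negligible under both measures. All moments of $\mathcal R$ and $\sup|D|$ are bounded. Thus (4.9) yields
$$R_K(\widehat\tau_K)\le N^C\gamma\,\mathrm E\big[|\widehat\tau_K-\tau_K|^{1/2}\mid\text{data}\big]+z,$$
where $z\ge0$ depends on the data and has negligible mean. Apply (2.2) and recall that $\gamma^2\asymp M^{-(2\beta+2)/(2\beta+2+d)}$. $\square$

### 4.4 Proof of Theorem 2.4

We use a hypercube of drifts, as in Assouad's method. Let $\chi:\mathbb R^{1+d}\to[0,1]$ be smooth, compactly supported and equal to one on $[-4,4]^{1+d}$. Put $\chi_j(t,x)=\chi((t/h^2,x/h)-j)$ for $j\in\mathbb Z^{1+d}$, and $A=c_0h^\beta$. For $\theta_j\in\{0,1\}$ define
$$b^\theta=\Big(A\sum_j\theta_j\chi_j,\,0,\dots,0\Big).$$
For small $c_0$ all these drifts belong to $\mathcal B$. If $\theta,\theta'$ differ in one coordinate, Girsanov's formula and (A4) bound the Kullback–Leibler divergence between the laws of the data by $CMA^2h^{d+2}\le Cc_0^2$. We choose $c_0$ so that their total variation distance is at most $1/2$.

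For $t<T$ let $\Lambda^\theta(t,x)=\sup\{k:(t,x)\in\mathcal E^\theta_k\}$. For zero drift, translation invariance gives $\Lambda^0(t,x)=x_1-y(T-t)$. Here $y$ is nonnegative, nondecreasing and bounded by the perpetual threshold $(2r)^{-1/2}$. Brownian scaling and monotonicity of the price in $r$ show that $y(s)/\sqrt s$ is nonincreasing. Hence $y$ is Lipschitz on $[T/2,T]$.

With the same Brownian motion and starting point $(t,x)$, the drift $b^\theta$ raises the first coordinate at time $v$ by an amount in $[0,CA(v-t)]$. By (4.1), for some constant $C_0$,
$$\Lambda^0-C_0A\le\Lambda^\theta\le\Lambda^0.\tag{4.10}$$

**Step 1: one bump moves the boundary.** Say that $j$ *covers* $(t,x)$ if $\chi_j=1$ on the cylinder $[t,t+h^2]\times\{x':|x'-x|\le h\}$. Let $\theta'$ arise from $\theta$ by changing $\theta_j$ from $0$ to $1$. We claim that if $j$ covers $z=(t,x)$ and $t\le T/2$, then
$$\Lambda^{\theta'}(z)\le\Lambda^\theta(z)-3\delta,\qquad\delta=c_1Ah,\tag{4.11}$$
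for a small constant $c_1>0$.

Take $k\in(\Lambda^\theta(z),\Lambda^\theta(z)+A)$. Start $X^\theta$ at $z$, let $\tau$ be its optimal exercise time for strike $k$, and let $\rho$ be its exit time from the cylinder. By (4.10) and the monotonicity of $y$, exercise occurs no later than the time at which the first coordinate reaches $x_1+h$. Here we use $A=o(h)$.

At time $\rho$ this level is at distance at most $2h$, and the drift is nonnegative. Hence $\mathrm E(\tau-\rho)^+\le Ch\,\mathrm P(\tau>\rho)$. Itô's formula for $|X_v^\theta-x|^2+v-t$ gives $h^2\mathrm P(\tau>\rho)\le C\,\mathrm E(\tau\wedge\rho-t)$. Together, these imply $\mathrm E(\tau\wedge\rho-t)\ge ch\,\mathrm E(\tau-t)$. Since $\rho-t\le h^2$ and $\mathrm P(\tau=T)\le(2/T)\,\mathrm E(\tau-t)$, for small $h$ we also have
$$\mathrm E[\tau\wedge\rho-t;\ \tau<T]\ge ch\,\mathrm E(\tau-t).$$

Drive $X^{\theta'}$ by the same Brownian motion. The two processes differ only in the first coordinate. Their difference $\Xi$ satisfies $\dot\Xi_v=\alpha_v\Xi_v+A\chi_j(v,X_v^\theta)$ with bounded $\alpha$, so $\Xi_\tau\ge cA(\tau\wedge\rho-t)$. Using the upper bound in (4.1), we get
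$$\mathrm EG^{\theta'}_{k-3\delta}(t,\tau)\ge\mathrm EG^\theta_k(t,\tau)+(cAh-C\delta)\,\mathrm E(\tau-t)>0$$
for small $c_1$. Thus $z\notin\mathcal E^{\theta'}_{k-3\delta}$. Letting $k\downarrow\Lambda^\theta(z)$ proves (4.11).

**Step 2: one bump decides.** Fix $v\in[T/4,T/2]$, let the fresh path $X$ have the Wiener law $\mathrm P^0$, and put $Y^\theta=\sup_{t\le v}\Lambda^\theta(t,X_t)$. Call $t\le v$ *nearly maximal* if $\Lambda^0(t,X_t)\ge Y^0-2C_0A$. By (4.10), every supremum $Y^\theta$ may be restricted to such times.

Divide $[0,v]$ into equal intervals of length $\ell\asymp h^2/\log^2h$. We show that, with probability tending to one, all nearly maximal times lie in one interval. Since $y$ is Lipschitz, the Cameron–Martin theorem allows us to replace $\Lambda^0(t,X_t)$ by a Brownian motion.

Suppose that the first nearly maximal time lies in the interval ending at $t'<v$, and that another lies after $t'$. Then the maximum over $[0,t']$ is attained in its last interval. By the arcsine law this has probability at most $\sqrt{\ell/t'}$. Also, the maxima over $[0,t']$ and $[t',v]$ differ by at most $2C_0A$. Given $\mathcal F_{t'}$, this has probability at most $CA/\sqrt{v-t'}$. The sum over $t'$ is $O(A/\sqrt\ell)$, which tends to zero because $\beta>1$.

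With probability tending to one, $X$ oscillates by less than $h$ on each interval. Let $\Omega_v$ be the event that $Y^0$ lies in the middle third of $I$ and that a single index $j(X)$ covers $(t,X_t)$ for all nearly maximal $t$. Then $\mathrm P^0(\Omega_v)$ has a positive limit. The event and the index do not depend on $\theta$ or on the data. On $\Omega_v$, changing $\theta_{j(X)}$ from $0$ to $1$ gives
$$Y^{\theta'}\le Y^\theta-3\delta.\tag{4.12}$$

**Step 3: testing.** Given rules $(\sigma_K)$, let $m(\theta,v)$ be the minimum of $\delta$ and the Lebesgue measure of
$$\{K\in I:K+\delta<Y^\theta,\ \sigma_K>v\}\cup\{K\in I:K-\delta>Y^\theta,\ \sigma_K\le v\}.$$
On the first set $\tau^\theta_{K+\delta}\le v<\sigma_K$, and on the second $\sigma_K\le v<\tau^\theta_{K-\delta}$. By Lemma 4.1,
$$\int_I\mathrm E^\theta R_K(\sigma_K)\,dK\ge\frac{c_*\delta}2\int_{T/4}^{T/2}\mathrm E^\theta m(\theta,v)\,dv .$$
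Replacing the law of the fresh path by $\mathrm P^0$ changes the last expectation by $O(A\delta)=o(\delta)$.

Fix a path in $\Omega_v$ and a pair $\theta,\theta'$ as in (4.12). For large $M$ the interval $(Y^{\theta'}+\delta,Y^{\theta'}+2\delta)$ lies in $I$. Whatever the data, each of its points is counted either for $\theta$ or for $\theta'$. So $m(\theta,v)+m(\theta',v)\ge\delta$. By the total variation bound, the expectations of the two terms under their respective data laws sum to at least $\delta/2$.

Average over independent fair choices of the $\theta_j$. The mean of $m(\theta,v)$ is then at least $\delta\,\mathrm P^0(\Omega_v)/4-o(\delta)$. By Fatou's lemma the averaged risk is at least $c\delta^2\asymp h^{2\beta+2}$ for large $M$. $\square$

## 5 Appendix

### 5.1 Some results on optimal stopping and diffusions

**(A1)** The function $V_k$ is continuous. The process $e^{-rt}V_k(t,X_t)$, $t\in\mathbb T$, is a supermartingale, and it is a martingale from any stopping time until the next visit to $\mathcal E_k$. This is the theory of the Snell envelope (Peskir and Shiryaev, 2006, Chapter I). The only possible jump of $Z^k$ is upward and occurs at $T$.

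**(A2)** Under (AX), $\sup_v|X_v-x|$ has Gaussian tails under $\mathrm P_{t,x}$, and
$$\Big\|\sup_{t\le v\le t+\delta^2}|X_v-x-a(t,x)(W_v-W_t)|\Big\|_q\le C_q\delta^2 .$$
If $X''$ starts at $(t,x)$ and $X'$ starts at $(t+h^2,y)$, with the same Brownian increments after the time shift, then
$$\Big\|\sup_v|X'_{v+h^2}-X''_v|\Big\|_q\le C_q(|x-y|+h).$$
These follow from the exponential martingale, Burkholder–Davis–Gundy and Gronwall inequalities.

**(A3)** Let $a=\mathrm{Id}$ and $L=\infty$, and assume (AX) and (AF). The obstacle is locally Lipschitz and locally semiconvex, so $V_K\in W^{1,2}_{q,\mathrm{loc}}$ for $t<T$ and all $q<\infty$. Itô's formula applies to $V_K$, and $(\partial_t+\mathcal L-r)V_K\le0$ almost everywhere, with equality off $\mathcal E_K$ (Friedman, 1982, Chapter 1; Pascucci, 2011). Almost everywhere on $\mathcal E_K$ this expression equals $-r(\psi_i-K)$ for some $i$. Also $|V_K|+|\nabla V_K|\le Ce^{C|x|}$, by (A2).

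**(A4)** The transition density of a Brownian motion with bounded drift is bounded above and below, for elapsed times $0<t\le T$, by kernels of the form $ct^{-d/2}e^{-c'|x-y|^2/t}$. The constants depend only on $d$, $T$ and the bound on the drift (Aronson, 1968).

**(A5)** If $|F(v,x)|\le e^{C|x|}$, then $\int_t^T\nabla\mathcal P_{v-t}F(v,\cdot)(x)\,dv$ changes by at most $C'e^{C'|x|}\delta\log(2/\delta)$ over a parabolic distance $\delta\le1$. The same holds with time reversed. To see this, split the integral at lag $2\delta^2$ and use the bounds $Ct^{-j/2}$ for the exponentially weighted $L^1$ norms of the $j$th spatial derivatives of the heat kernel.
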